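# An Exponential Lower Bound for Residual-Balanced Primal–Dual Algorithms in Geometric Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kortanek, Xu and Ye solve a posynomial geometric program by a primal–dual Newton method applied to its dual. Their iterates stay centered, and the feasibility residuals stay below a multiple of the complementarity gap. They left the complexity of the method open. We show that it is not polynomial.

For each fixed neighborhood width and each small $\epsilon$, we construct a program with two variables and four terms on which $\Omega(\epsilon^{-1/4})$ iterations are needed to reach gap $\epsilon$. This can be exponential in the length of the data. The bound holds for every method that moves in such a neighborhood by safeguarded Newton steps or by line segments, whatever its parameters and however it resets the dual slacks. Polynomial arcs of fixed degree $\nu$ need $\Omega(\epsilon^{-1/(4\nu)})$ steps. The exponent $1/4$ is sharp for this class: one of its members needs $O(\epsilon^{-1/4})$ iterations on every boundedly subconsistent program.

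If the dual residual must also remain proportional to the gap, as it does on the infeasible central path, then fixed accuracy in the objective value can require a number of Newton steps or segments that is doubly exponential in the degree of difficulty.

**Key words:** Geometric programming, infeasible primal–dual algorithm, iteration lower bound, straight line complexity, degree of difficulty.

## 1 Introduction

A posynomial geometric program [7] has the form

$$
(GP)\qquad \min\ \{g_0(t)\mid g_k(t)\le 1,\ k=1,\dots,p,\ \ t>0\},\qquad g_k(t)=\sum_{i\in[k]}c_i\,t_1^{a_{i1}}\cdots t_m^{a_{im}} .
$$

Here $c_i>0$, and the sets $[0],\dots,[p]$ partition the $n$ terms. The *degree of difficulty* is $n-m-1$.

Kortanek, Xu and Ye [12] solve $(GP)$ and its dual together by following an infeasible central path. Their algorithm, ALG 1, uses a wide centrality condition and a balance condition, taken from [10, 18], that bounds the residuals by the gap. They prove that the duality gap vanishes along the path for *boundedly subconsistent* programs. Their experiments show small iteration counts that do not appear to depend on the degree of difficulty. They expressly offer no complexity result.

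Earlier work suggests that a suitable choice of parameters might make the algorithm polynomial. Primal–dual methods need a number of iterations logarithmic in $1/\epsilon$ if each iteration solves a nonlinear system [11]. Newton steps suffice under a scaled Lipschitz condition [4, 13, 15]. Geometric programs and their duals have self-concordant barriers [9, 14], and further polynomial bounds appear in [5, 8]. None of these results covers ALG 1.

The closest lower bounds concern linear programming. Allamigeon, Benchimol, Gaubert and Joswig [1] counted the segments of a polygonal curve in a wide neighborhood of the central path. This idea, which we borrow, was extended in [3] and developed into *straight line complexity* in [2]. The bounds of [1, 3] are exponential in the dimension, but their data have exponential length. They exclude strong polynomiality only. Indeed, from a central feasible point of a linear program, $O(\sqrt n\log(1/\epsilon))$ segments always reduce the gap by the factor $\epsilon$.

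We show that in geometric programming ordinary polynomiality already fails in fixed dimension. There are three results.

1. A program of degree of difficulty one forces $\Omega(\epsilon^{-1/4})$ steps on a class of methods that contains ALG 1 (Theorem 1). The program depends on $\epsilon$ and on the neighborhood width. Uniformly in $\epsilon$, it has a Slater point and bounded solutions, and its dual solution is bounded away from zero.
2. A method in the same class needs $O(\epsilon^{-1/4})$ steps under bounded subconsistency (Theorem 2).
3. In a smaller neighborhood, which still contains the infeasible central path, a fixed program of degree of difficulty $d$ forces $\Omega((2\epsilon)^{-(2^d-1)/2})$ steps with objective error above $\epsilon$ (Theorem 3). This program is not boundedly subconsistent.

Section 2 defines the class of methods. Section 3 shows that a two-term constraint limits the length of a step. Sections 4, 5 and 6 prove the three theorems, and Section 7 discusses their scope.

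## 2 The dual formulation and the class of methods

After taking logarithms, the dual of $(GP)$ is to minimize

$$
F(x)=\sum_{i\in[0]}x_i\ln\frac{x_i}{c_i}+\sum_{k=1}^p\sum_{i\in[k]}x_i\ln\frac{x_i}{c_i\lambda_k},\qquad \lambda_k=\sum_{i\in[k]}x_i,
$$

subject to $Ax=b$ and $x\ge0$. Rows $j=1,\dots,m$ of this system read $\sum_i a_{ij}x_i=0$, and the last row reads $\sum_{[0]}x_i=1$. A multiplier vector $y$ gives the primal point $t_j=e^{y_j}$, $j\le m$.

The partial derivatives of $F$ are $\ln(x_i/c_i)+1$ for $i\in[0]$, and $\ln(x_i/(c_i\lambda_k))$ for $i\in[k]$ with $k\ge1$. We write $H=\nabla^2F(x)$, $X=\operatorname{diag}(x)$ and $Z=\operatorname{diag}(z)$. As a vector, $e$ has all entries equal to one.

A *point* is a triple $P=(x,y,z)$ with $x,z>0$. Its residuals and its gap are

$$
r_P=b-Ax,\qquad r_D=\nabla F(x)-A^Ty-z,\qquad G=x^Tz .
$$

Throughout, $K\ge4$ is an integer, and

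$$
\mathcal N(K)=\{P\mid Xz\ge (G/K)e,\ \ \|r_P\|_\infty\le KG,\ \ \|r_D\|_\infty\le KG\}.
$$

**Definition 1** *Let $\mathcal N\subseteq\mathcal N(K)$ and $P,P^+\in\mathcal N$. Put $\Delta x=x^+-x$ and $\Delta y=y^+-y$.*

- *An **arc of degree $\nu$** is a continuous curve in $\mathcal N$ from $P$ to $P^+$ whose $x$ and $y$ components are polynomials of degree at most $\nu$ in $\alpha\in[0,1]$.*
- *The pair $P,P^+$ is a (safeguarded) **Newton step** if $G^+\ge G/K$ and some vector $\Delta z$ satisfies*
$$
\|A^T\Delta y-H\Delta x+\Delta z\|_\infty\le KG,\qquad \|Z\Delta x+X\Delta z\|_\infty\le KG. \tag{1}
$$

*A **run of order $\nu$** in $\mathcal N$ is a sequence of points in which consecutive points are joined by an arc of degree $\nu$ or by a Newton step. An arc **visits** all of its points. A Newton step visits only its two ends.*

Neither kind of step requires $z$ to move linearly. Condition (1) allows any right-hand sides of the order of the gap, including corrector terms of that size. Feasible methods are the special case $r_P=0$, $r_D=0$.

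We recall ALG 1 of [12]. With $\gamma,\eta\in[0,1]$ and a step length $\alpha$, its displacement satisfies

$$
A\Delta x=\alpha\eta r_P,\qquad A^T\Delta y-H\Delta x+\Delta z=\alpha\eta r_D,\qquad Z\Delta x+X\Delta z=\alpha\Big(\frac{\gamma G}{n}e-Xz\Big). \tag{2}
$$

The step covers at most a fraction $\mathit{factor}<1$ of the distance to the boundary of the orthant. The starting point and each accepted trial point satisfy

$$
Xz\ge(\sigma G/n)e,\qquad \|r_P\|\le\theta_PG,\qquad \|r_D\|\le\theta_DG .
$$

Finally, each slack is reset. The reset changes $z_i$ by a factor of at most $\mathit{fac}$ and does not increase $|(r_D)_i|$. The implementation takes $\eta=1-\gamma$ and starts at $(e,0,e)$.

**Proposition 1** *Suppose that each iteration of ALG 1 has $\eta=1-\gamma$ or $\alpha\le1$. Then its iterates form a run of Newton steps in $\mathcal N(K)$ whenever*

$$
K\ge\max\{4,\ n\,\mathit{fac}^2/\sigma,\ 2\,\mathit{fac}\,\theta_P,\ 2\,\mathit{fac}\,\theta_D,\ \mathit{fac}/(1-\mathit{factor})^2\}.
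$$

**Proof** The reset changes each product $x_iz_i$, and hence the gap, by a factor of at most $\mathit{fac}$. So every iterate lies in $\mathcal N(K)$ and has $\|r_D\|_\infty\le KG/2$. The step length rule gives $G^+\ge(1-\mathit{factor})^2G/\mathit{fac}\ge G/K$.

If $\alpha\le1$, then (1) is immediate from (2). Suppose instead that $\eta=1-\gamma$. Since the trial point is positive, $z_i\Delta x_i+x_i\Delta z_i\ge-2x_iz_i$ for every $i$. By (2), the left sides add up to $-\alpha\eta G\le0$. Hence $\alpha\eta\le2$, and each left side has absolute value at most $2G$. This gives (1). Q.E.D.

## 3 Step lengths at a two-term constraint

Suppose that one constraint function is a monomial times $t_j+t_j^{-1}$. Let $x_1,x_2$ be the dual variables of its two terms, in that order, and put

$$
\lambda=x_1+x_2,\qquad \omega=x_1-x_2,\qquad q=\omega/\lambda .
$$

Subtracting the two corresponding components of $r_D$ gives

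$$
\varphi:=\ln\frac{x_1}{x_2}-2y_j=2\operatorname{artanh}q-2y_j=z_1-z_2+(r_D)_1-(r_D)_2 . \tag{3}
$$

In our examples the linear equations keep $\omega$ near a constant $w$. Then (3) confines $(\lambda,y_j)$ to a thin strip around the curve $\lambda\tanh y_j=w$. Such a strip admits only short steps.

To make this precise, fix $w>0$, $\bar G>0$ and $B\ge1$ such that

$$
\tau:=2K\bar GB/w\le1/64 .
$$

We use two conditions on a point of $\mathcal N(K)$:

**(T1)** $G\le\bar G$ and $|\omega-w|\le2K\bar G$.

**(T2)** $x_1+x_1/x_2\le B$.

Condition (T1) implies $|\omega-w|\le\tau w$, so that $x_1>x_2$. Under both conditions, (3) gives

$$
x_1|\varphi|\le x_1(\bar G/x_2+2K\bar G)\le\tau w . \tag{4}
$$

**Proposition 2** *Consider either an arc of degree one that satisfies (T1) and (T2) throughout, or a Newton step that satisfies (T1) at both ends and (T2) at its start. Then*

$$
|\ln(x_1^+/x_1)|\le8\sqrt\tau .
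$$

**Proof** Put $D=|\Delta x_1|$, $\bar x=\max\{x_1,x_1^+\}$ and $\kappa=D/\bar x<1$. It suffices to prove $\kappa^2\le16\tau$, because then $\kappa\le1/2$ and $-\ln(1-\kappa)\le2\kappa\le8\sqrt\tau$. We may assume $\kappa\ge8\tau$.

Regard $x_1,x_2,\omega,\varphi$ as functions of $\alpha$ on the line segment from $(x,y)$ to $(x^+,y^+)$. We claim that

$$
\varphi-\frac{w}{2x_1}\quad\text{is convex on }[0,1]. \tag{5}
$$

For this claim we may reverse the segment, so assume $\Delta x_1=-D$. Then $\Delta x_2=-(D+\Delta\omega)$ with $|\Delta\omega|\le2\tau w$. Everywhere on the segment $x_1\le D/\kappa$, and so

$$
\frac{D+\Delta\omega}{x_2}-\frac D{x_1}=\frac{D\omega+x_1\Delta\omega}{x_1x_2}\ge\frac{Dw(1-\tau-2\tau/\kappa)}{x_1x_2}\ge\frac{Dw}{2x_1^2}.
$$

Therefore

$$
\varphi''=\Big(\frac{D+\Delta\omega}{x_2}\Big)^2-\Big(\frac D{x_1}\Big)^2\ge\frac{D^2w}{x_1^3}=\Big(\frac w{2x_1}\Big)'',
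$$

which proves (5). From now on $x_1,x_2$ again denote the values at $P$.

For an arc, put $S=x_1+x_1^+$. Using (5) on the left and (4) on the right,

$$
\frac{wD^2}{2x_1x_1^+S}\le\varphi(0)+\varphi(1)-2\varphi(\tfrac12)\le\tau w\Big(\frac1{x_1}+\frac1{x_1^+}+\frac4S\Big)\le\frac{8\tau w\bar x^2}{x_1x_1^+S}.
$$

Hence $\kappa^2\le16\tau$.

For a Newton step, (5) gives

$$
\varphi(1)-\varphi(0)-\varphi'(0)\ge\frac{wD^2}{2x_1^2x_1^+}. \tag{6}
$$

The derivative $\varphi'(0)$ is the first minus the second component of $H\Delta x-A^T\Delta y$. So (1) and (3) yield

$$
\varphi(1)\le\frac{\bar G}{x_1^+}+2K\bar G,\qquad \varphi(0)+\varphi'(0)\ge(z_1+\Delta z_1)-(z_2+\Delta z_2)-4K\bar G .
$$

The second part of (1) says that $z_i+\Delta z_i$ is within $KG/x_i$ of $z_i(2-x_i^+/x_i)$. Since $z_i\le\bar G/x_i$, the left side of (6) is at most

$$
\bar G\Big(\frac1{x_1^+}+\frac{x_1^+}{x_1^2}+\frac K{x_1}+\frac{2+K}{x_2}+6K\Big).
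$$

Multiplying by $x_1^2x_1^+$, we obtain

$$
\frac{wD^2}2\le\bar G\bar x^2\Big[(2+K)\Big(1+\frac{x_1}{x_2}\Big)+6Kx_1\Big]\le6K\bar GB\,\bar x^2=3\tau w\bar x^2 .
$$

Hence $\kappa^2\le6\tau$. Q.E.D.

For arcs of higher degree we use Bernstein's growth inequality [6, Chapter 4]. If a polynomial $\pi$ of degree at most $N$ satisfies $|\pi|\le1$ on $[-1,1]$, then $|\pi(s)|\le\max_\pm|s\pm\sqrt{s^2-1}|^N\le(2|s|+1)^N$ for every complex $s$.

**Proposition 3** *Suppose that $\vartheta:=(3\tau)^{1/(2\nu)}\le1/14$. If an arc of degree $\nu$ satisfies (T1), (T2) and $q^2\le\tau$ throughout, then*

$$
|\ln(x_1^+/x_1)|\le9\nu\vartheta .
$$

**Proof** By (3),

$$
\lambda y_j-w=(\omega-w)+\lambda(\operatorname{artanh}q-q)-\lambda\varphi/2 .
$$

Each term on the right is at most $\tau w$ in absolute value. For the second term, use $0\le\lambda(\operatorname{artanh}q-q)\le\omega q^2/2$. For the third, use (4).

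Thus the polynomial $1-\lambda(\alpha)y_j(\alpha)/w$ has degree at most $2\nu$ and is bounded by $3\tau$ on $[0,1]$. It equals $1$ at every complex zero $\zeta$ of $\lambda(\alpha)$. Bernstein's inequality with $s=2\zeta-1$ gives $1\le3\tau(4|\zeta|+3)^{2\nu}$, so

$$
|\zeta|-1\ge\frac{1-7\vartheta}{4\vartheta}\ge\frac1{8\vartheta}.
$$

It follows that $|(\ln\lambda)'|\le\sum_\zeta|\alpha-\zeta|^{-1}\le8\nu\vartheta$ on $[0,1]$. Finally, $x_1=\lambda(1+q)/2$ and $0<q\le\sqrt\tau\le\vartheta$. Q.E.D.

## 4 A hard program with four terms

Let $0<\epsilon\le10^{-9}K^{-12}$, and put $w=\sqrt\epsilon$ and $c=1+1000K^4\epsilon$. Our example is

$$
(E_{K,\epsilon})\qquad\min\ \Big\{t_1t_2^{-w}\ \Big|\ \frac{t_2+t_2^{-1}}{2t_1}\le1,\ \ \frac c{t_1}\le1,\ \ t>0\Big\}.
$$

Number the terms $0,1,2,3$ as they appear, and use the notation of Section 3 with $j=2$. The dual equations are

$$
x_0=1,\qquad \lambda+x_3=x_0,\qquad \omega=wx_0 .
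$$

The degree of difficulty is one, and $t=(3,1)$ is a Slater point.

The KKT system is solved by $z^*=0$ together with

$$
y_1^*=\ln c,\qquad y_2^*=\operatorname{arcosh}c,\qquad y_3^*=1-y_1^*+wy_2^*,\qquad \lambda^*=w/\sqrt{1-c^{-2}},
$$

where $x^*$ is determined by $\lambda^*$ and the dual equations. Here $1/(45K^2)\le\lambda^*\le1/(31K^2)$. Consequently

$$
x^*\ge e/(100K^2),\qquad\|x^*\|_1=2,\qquad\|y^*\|_1\le2 . \tag{7}
$$

In particular, $F$ is smooth at the solution.

**Theorem 1** *On $(E_{K,\epsilon})$, every run of order $\nu$ in $\mathcal N(K)$ that starts with $G\ge1$ and ends with $G\le\epsilon$ has at least*

$$
\frac1{14\nu}\,\big(10^9K^{12}\epsilon\big)^{-1/(4\nu)}
$$

*steps.*

The idea is that the two constraints look alike until the gap is of order $\epsilon$. Until then, centrality keeps the multiplier of the first constraint well above its optimal value. The multiplier must therefore fall at a stage when Section 3 allows only short steps.

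**Proof** Put

$$
\delta=\ln c,\qquad \ell=\frac1{12K^2},\qquad\bar G=1000K^5\epsilon .
$$

Then $600K^4\epsilon\le\delta\le\bar G/K$ and $2K\bar G\le w/15$. In particular, $\bar G\le1/(16K)$.

Components $1,2,3$ of $\nabla F(x)-A^Ty$ are

$$
\ln(1+q)+y_1-y_2,\qquad\ln(1-q)+y_1+y_2,\qquad y_1-\delta .
$$

So every point of $\mathcal N(K)$ satisfies

$$
|\lambda+x_3-1|\le2KG,\qquad|\omega-w|\le2KG, \tag{8}
$$

$$
|z_1+z_2-2z_3-2\delta-\ln(1-q^2)|\le4KG . \tag{9}
$$

We draw three consequences.

*(a) If $\delta\le G\le\bar G$, then $x_1\ge2\ell$.*

We may assume $x_1\le1/8$. By (8), $x_3\ge1-2x_1-4KG\ge1/2$, so $z_3\le2G$. By (9), $z_1\le4G+2\delta+4KG\le6KG$. Centrality now gives $x_1\ge G/(Kz_1)\ge2\ell$.

*(b) If $G\le\bar G$, then (T1) holds. If also $x_1\ge\ell$, then (T2) holds with $B=4$, and $q^2\le576K^4\epsilon$.*

The first assertion follows from (8). It gives $0<\omega\le2w$, and hence $0<q\le2w/\ell=24K^2w\le1/3$. Thus $x_1/x_2\le2$. Also $x_1\le2$ by (8).

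*(c) If $G\le\epsilon$, then $x_1<\ell$.*

Otherwise (b) gives $z_1+z_2\le G/x_2\le24K^2\epsilon$ and $-\ln(1-q^2)\le2q^2\le1152K^4\epsilon$. By (9),

$$
2\delta\le(24K^2+1152K^4+4K)\epsilon<1200K^4\epsilon ,
$$

which is a contradiction.

Now take the last visited point with $G\ge\delta$. If a Newton step leaves it, its gap is less than $K\delta$. Otherwise its gap equals $\delta$, by continuity. In both cases $G\le\bar G$ from this point on, and $x_1\ge2\ell$ at this point by (a).

By (c), there is a first later visited point with $x_1\le\ell$. Keep only the part of the run between these two points. A part of an arc is again an arc, so the number of steps does not increase.

With $B=4$ we have $\tau=8000K^6w\ge576K^4\epsilon$, and

$$
\vartheta\le\bar\vartheta:=(10^9K^{12}\epsilon)^{1/(4\nu)} .
$$

If $\bar\vartheta\ge1/14$, the theorem asks for at most one step, and there is nothing to prove. Otherwise $\tau\le1/64$, and by (b) each remaining step is covered by Proposition 2 or Proposition 3. Each step therefore changes $\ln x_1$ by at most $9\nu\bar\vartheta$. The total change is at least $\ln2>9/14$. Q.E.D.

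The implementation in [12] stops only when

$$
\|r_P\|_1<\epsilon_P(1+\|x\|_1),\qquad G<\epsilon_C(1+\|x\|_1+\|z\|_1),
$$

and a similar test on $r_D$ is passed. These relative tests do not avoid the bound.

**Corollary 1** *There is an absolute constant $K$ with the following property. Run ALG 1 with the starting point and constants of [12, (55)–(58)], with $\mathit{fac}=100$, and with tolerances $\epsilon_P\le1/100$ and $\epsilon_C=\epsilon/10$. Then it needs $\Omega(\epsilon^{-1/4})$ iterations on $(E_{K,\epsilon})$. For $\epsilon=4^{-L}$, the data and $\epsilon_C$ have $O(L)$ bits, and the number of iterations is $\Omega(2^{L/2})$.*

**Proof** At $(e,0,e)$, both residuals have maximum norm at most $2$, whatever $K$ and $\epsilon$ are. So $\theta_P$ and $\theta_D$ are bounded by absolute constants, and Proposition 1 supplies $K$.

It remains to show that $G\le\epsilon$ at termination. The dual equations give $\|x\|_1\le2+2\|r_P\|_1$, so the first test implies $\|r_P\|_1<0.04$. Then $x_0\ge1/2$. Moreover, either $x_3\ge1/2$, or $x_1,x_2\ge1/5$ and $|q|\le1/9$. In both cases $z_i\le G/x_i$ and (9) give $\|z\|_1\le1+7KG$. The second test now implies $G<\epsilon_C(5+7KG)$, and hence $G\le10\epsilon_C=\epsilon$. Q.E.D.

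**Remark 1** There is no conflict with the polynomial bounds in [4, 13, 15]. The scaled Lipschitz condition bounds $\|X(\nabla F(x+h)-\nabla F(x)-Hh)\|$ by a multiple of $h^THh$ when $X^{-1}h$ is small. It fails for a two-term constraint. Take $x_1=x_2=1$ and $h=(a+s,a-s)$, with $a>0$ fixed and $s\to0$. Then $h^THh=2s^2$, whereas the remainder has order $s$.

## 5 A matching upper bound

Let $r_P^0,r_D^0$ be the residuals at $(e,0,e)$. Following [12, Definition 3], we call a program *boundedly subconsistent* if there is a bounded sequence of triples $(x>0,\ y,\ z\ge0)$ along which $r_P$, $r_D$ and $G$ tend to zero.

Let $(\hat x,\hat y,\hat z)$ be a limit point of such a sequence. Choose

$$
R\ge\max\{1,\ \|\hat x\|_1,\ \|\hat y\|_1,\ \|r_P^0\|_\infty,\ \|r_D^0\|_\infty\},\qquad M=6nR^2 .
$$

The following method takes full Newton steps toward nearby targets. It recomputes the slacks from the gradient, as in [4, 15].

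**ALG 2**

Set $(x,y,z)=(e,0,e)$ and $\theta=1$. **While** $x^Tz>\epsilon$ **do**

1. Put $\rho=(\theta/M)^{1/4}/100$, $\eta=\rho/(26RM)$ and $\theta^+=(1-\eta)\theta$.
2. Solve
$$
A\Delta x=\eta r_P,\qquad A^T\Delta y-H\Delta x+\Delta z=\eta r_D,\qquad Z\Delta x+X\Delta z=\theta^+e-Xz .
$$
3. Put $x^+=x+\Delta x$, $y^+=y+\Delta y$ and $z^+=\nabla F(x^+)-A^Ty^+-\theta^+r_D^0$.
4. Replace $(x,y,z,\theta)$ by $(x^+,y^+,z^+,\theta^+)$.

**End do**

The linear system is solvable because $b=A\hat x$ and $H+X^{-1}Z$ is positive definite. By construction,

$$
r_P=\theta r_P^0,\qquad r_D=\theta r_D^0 . \tag{10}
$$

Our first estimate is the argument of [12, Proposition 3], applied off the path.

**Proposition 4** *If a point satisfies (10) with $0<\theta\le1$, and $G\le2n\theta$, then $\|x\|_1+\|z\|_1\le M$.*

**Proof** Apply monotonicity of $\nabla F$ to $x$ and $e$. Apply it also to $x$ and the members of the bounded sequence, and pass to the limit. This gives

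$$
(x-e)^T(z-e)-(1-\theta)\big[(x-e)^Tr_D^0-y^Tr_P^0\big]\ge0,
$$

$$
(x-\hat x)^T(z-\hat z)+\theta\big[(x-\hat x)^Tr_D^0-(y-\hat y)^Tr_P^0\big]\ge0 .
$$

Add $\theta$ times the first inequality to $1-\theta$ times the second. Since $\hat x,\hat z\ge0$ and $\hat x^T\hat z=0$, we obtain

$$
e^Tx+e^Tz\le\frac G\theta+n+(1-\theta)\big[(e-\hat x)^Tr_D^0+\hat y^Tr_P^0\big]\le3n+nR+2R^2\le M .
$$

Q.E.D.

**Theorem 2** *On a boundedly subconsistent program, and for $0<\epsilon\le1$, ALG 2 reaches $G\le\epsilon$ in $O(n^{3/2}R^{7/2}\epsilon^{-1/4})$ iterations. Its iterates form a run of Newton steps in $\mathcal N(K)$ for every $K\ge2\max\{2,n,R\}$.*

**Proof** For a vector $h$, let $\bar h_k=\sum_{[k]}x_ih_i/\lambda_k$ when $k\ge1$, and let $\bar h_0=0$. Put $\tilde h_i=h_i-\bar h_k$ for $i\in[k]$. With $Q=XHX/\theta$, differentiation gives

$$
(HXh)_i=\tilde h_i,\qquad h^TQh=\frac1\theta\sum_ix_i\tilde h_i^2\le\frac1\theta\sum_ix_ih_i^2 .
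$$

Define the local norm $\|h\|_x^2=h^T(I+Q)h$. Its dual norm $\|\cdot\|_x^*$ is at most the Euclidean norm.

Put $v=Xz/\theta-e$. We prove by induction that $x>0$ and

$$
\|v\|_\infty\le1/100,\qquad\|v\|_x^*\le\rho/4 . \tag{11}
$$

The first bound keeps $z$ positive, and the second keeps the next step short. Initially $v=0$. Assume (11), so that Proposition 4 applies.

*Size of the step.* Put

$$
u=X^{-1}\Delta x,\qquad\hat u=\eta\theta X^{-1}(\hat x-e),\qquad W=I+\operatorname{diag}(v)+Q .
$$

The Newton equations give

$$
AX(u-\hat u)=0,\qquad Wu-XA^T\Delta y/\theta=-v-\eta(e+Xr_D^0).
$$

Hence

$$
(u-\hat u)^TW(u-\hat u)=-(u-\hat u)^T\big[v+\eta(e+Xr_D^0)+W\hat u\big].
$$

Since $0.99(I+Q)\preceq W\preceq1.01(I+Q)$, it follows that

$$
\|u\|_x\le2\|v\|_x^*+2\eta\|e+Xr_D^0\|_2+3\|\hat u\|_x .
$$

Proposition 4 gives $\|e+Xr_D^0\|_2\le2RM$. Using also $\theta/x_i\le2z_i$ and $|\hat x_i-1|\le R$, we get

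$$
\|\hat u\|_x^2\le4\eta^2R^2M^2+2\eta^2R^2M\le9\eta^2R^2M^2 .
$$

Thus $\|u\|_x\le\rho/2+13\eta RM=\rho$. In particular, $x^+>0$ and

$$
\|u\|_2\le\rho,\qquad\sum_ix_i\tilde u_i^2\le\rho^2\theta . \tag{12}
$$

*The new centering error.* We have $z^+=z+\Delta z+E$, where $E=\nabla F(x^+)-\nabla F(x)-H\Delta x$. Therefore $v^+=(\theta/\theta^+)(f^{(1)}+f^{(2)})$, with

$$
f^{(1)}_i=\frac{\Delta x_i\Delta z_i}\theta=-u_i\big(v_i+\eta+(1+v_i)u_i\big),\qquad f^{(2)}_i=\frac{x_i^+E_i}\theta .
$$

Since $\eta\le\rho\le1/100$, we have $\|f^{(1)}\|_2\le0.04\rho$.

For $i\in[k]$, the formula for the gradient and the mean value theorem give

$$
E_i=\ln\frac{1+u_i}{1+\bar u_k}-\tilde u_i,\qquad|E_i|\le\frac\rho{1-\rho}|\tilde u_i| .
$$

By (12),

$$
\|f^{(2)}\|_\infty\le2\rho^2\sqrt{M/\theta}=2\cdot10^{-4},\qquad\sum_ix_i^+E_i^2\le4\rho^4\theta . \tag{13}
$$

As $\theta/\theta^+\le2$, the first part of (11) holds at the new point.

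The second part depends on a cancellation within each constraint. For $k\ge1$, put $S_k=\sum_{[k]}x_i\tilde u_i^2$. Since $\sum_{[k]}x_i\tilde u_i=0$, we have $\sum_{[k]}x_i^+\tilde u_i=S_k$. Nonnegativity of relative entropy and the inequality $\ln(1+s)\le s$ give

$$
0\le\sum_{[k]}x_i^+\ln\frac{1+u_i}{1+\bar u_k}\le\frac{S_k}{1+\bar u_k}\le2S_k .
$$

Hence $|\sum_{[k]}x_i^+E_i|\le S_k$.

Now let $h$ have local norm at most one at $(x^+,\theta^+)$, and form $\bar h_k$ and $\tilde h$ with the weights $x^+$. Then $|\bar h_k|\le1$ and $\sum_ix_i^+\tilde h_i^2\le\theta$. By (12), (13) and the Cauchy–Schwarz inequality,

$$
h^Tf^{(2)}=\frac1\theta\sum_ix_i^+E_i\tilde h_i+\frac1\theta\sum_{k\ge1}\bar h_k\sum_{[k]}x_i^+E_i\le2\rho^2+\rho^2 .
$$

So the new dual norm of $v^+$ is at most $2(0.04\rho+3\rho^2)\le0.14\rho$. This is less than $\rho^+/4$, because $\rho^+\ge0.9\rho$. The induction is complete.

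*Number of steps.* We have

$$
(\theta^+)^{-1/4}\ge\theta^{-1/4}(1+\eta/4)=\theta^{-1/4}+\frac1{10400RM^{5/4}} .
$$

The algorithm stops no later than when $2n\theta\le\epsilon$. This takes at most $\lceil10400RM^{5/4}(2n/\epsilon)^{1/4}\rceil$ iterations.

Finally, every product $x_iz_i$ is within one percent of $\theta$. Together with (10) and $\eta\le1/100$, this gives membership in $\mathcal N(K)$, condition (1), and $G^+\ge G/2$. Q.E.D.

By (7), we may take $R=2$ for $(E_{K,\epsilon})$. Theorems 1 and 2 then give the following.

**Corollary 2** *Fix $K\ge8$. On $(E_{K,\epsilon})$, the shortest run of order one in $\mathcal N(K)$ from $(e,0,e)$ to a point with $G\le\epsilon$ has $\Theta(\epsilon^{-1/4})$ steps as $\epsilon\to0$.*

## 6 Dependence on the degree of difficulty

For $d\ge1$, put $t_0=1$ and consider

$$
(C_d)\qquad\min\ \Big\{t_d^{-1}\ \Big|\ \frac{t_k+t_k^{-1}}{2\,t_{k-1}^{1/2}}\le1,\ \ k=1,\dots,d,\ \ t>0\Big\}.
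$$

This program has $n=2d+1$ terms and degree of difficulty $d$. Its only feasible point is $t=e$, so its value is $1$.

Near that point the constraints behave like $y_k^2\le y_{k-1}$. Such chains of squares are a standard source of weak error bounds and slowly converging central paths in semidefinite programming [16, 17]. We combine this device with Proposition 2.

Let $x_{k1},x_{k2},\lambda_k,\omega_k,q_k$ refer to constraint $k$, and put $y_0=0$. The dual equations are

$$
x_0=1,\qquad\omega_d=x_0,\qquad\omega_k=\lambda_{k+1}/2\quad(k<d).
$$

They have a nonnegative solution, and weak duality makes the dual value finite. By [12, Proposition 1], the infeasible central path from $(e,0,2e)$ therefore exists for $0<\theta\le1$.

On this path $Xz=2\theta e$, $\|r_P\|_\infty=\theta$ and $r_D=-\theta(1,2,\dots,2)^T$. So for $K\ge2n$ the path lies in

$$
\mathcal N^-(K)=\{P\in\mathcal N(K)\mid r_D\le-(G/K)e\}.
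$$

The extra condition says that dual infeasibility is not removed much faster than the gap. The slack reset of ALG 1 need not preserve it.

**Theorem 3** *Let $0<\epsilon\le1/50$, and suppose that*

$$
N:=\frac1{10K^3}\Big(\frac1{2\epsilon}\Big)^{(2^d-1)/2}\ge1 .
$$

*On $(C_d)$, consider an infinite run of order one in $\mathcal N^-(K)$ that starts with $G\ge1$ and has $G\to0$. Then at least $N$ of its steps visit a point with $\ln g_0(t)<-\epsilon$.*

For example, take $d=6$, $\epsilon=1/100$ and $K=10^{12}$. The program has thirteen terms, and $N>10^{16}$.

We first collect some inequalities on $\mathcal N^-(K)$. With $s=z+r_D$, the formula for $\nabla F$ gives

$$
g_k(t)=e^{-y_{k-1}/2}\cosh y_k=\sum_{i=1}^2\frac{x_{ki}}{\lambda_k}e^{-s_{ki}} .
$$

Jensen's inequality and the bound $s\ge-KGe$ yield

$$
\frac GK-\frac G{\lambda_k}\le\ln\cosh y_k-\frac{y_{k-1}}2\le KG . \tag{14}
$$

If $\omega_k\ge1/2$, then $z_{k1}\le2G$. In that case (3) and $r_D<0$ give

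$$
0<q_k\le y_k+KG . \tag{15}
$$

Put $G_0=1/(10K^3)$. The next proposition shows that, below this level, an accurate objective value forces an extremely small gap.

**Proposition 5** *If a point of $\mathcal N^-(K)$ has $G\le G_0$ and $y_d\le a$, where $0<a\le1/10$, then $G\le2Ka^{2^d}$.*

**Proof** Put $a_k=a^{2^{d-k}}$, and note that $KG\le1/160$. We show by downward induction on $k\ge1$ that

$$
\omega_k\ge1/2,\qquad y_k\le a_k+KG .
$$

This holds for $k=d$, since $|\omega_d-1|\le2KG$. If it holds for $k$, then (15) gives

$$
|y_k|\le a_k+KG,\qquad\frac1{\lambda_k}=\frac{q_k}{\omega_k}\le2a_k+4KG\le\frac14 .
$$

From (14) and $\ln\cosh y\le y^2/2$ we get

$$
y_{k-1}+\frac{2G}K\le(a_k+KG)^2+\frac{2G}{\lambda_k}. \tag{16}
$$

For $k>1$, the right side is at most $a_k^2+KG$. Also $\omega_{k-1}\ge\lambda_k/2-KG\ge1/2$. This completes the induction.

For $k=1$, inequality (16) becomes

$$
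\frac{2G}K\le a_1^2+3a_1KG+3K^2G^2\le\frac52a_1^2+\frac92K^2G^2\le\frac52a_1^2+\frac G{2K}.
$$

Hence $G\le2Ka_1^2$. Q.E.D.

**Proof of Theorem 3** We apply Section 3 to constraint $d$, with

$$
a=2\epsilon,\qquad w=1,\qquad\bar G=2K^2a^{2^d},\qquad B=2/\epsilon,\qquad\tau=16K^3a^{2^d-1}.
$$

The assumption $N\ge1$ means that $a^{2^d-1}\le1/(100K^6)$. Hence

$$
\bar G<G_0,\qquad K\bar G\le\epsilon/1600,\qquad\tau\le1/400 .
$$

Consider any point of $\mathcal N^-(K)$ with $G\le\bar G$. It satisfies (T1), so $|\omega_d-1|\le10^{-4}$. The right inequality in (14) gives $y_k\le2$ for all $k$, by induction. Therefore

$$
2x_{d2}/\lambda_d=\exp(s_{d2}-y_d-y_{d-1}/2)\ge e^{-3.01}.
$$

It follows that $x_{d1}/x_{d2}\le50$ and $x_{d2}\ge1/100$. In particular, (T2) holds whenever $x_{d1}\le0.45/\epsilon$. We also have two implications.

- If $y_d\ge2\epsilon$, then $x_{d1}\le0.3/\epsilon$. Indeed, (3) gives $\omega_d/x_{d2}\ge\ln(x_{d1}/x_{d2})\ge4\epsilon-100\bar G-2K\bar G\ge3.9\epsilon$, and $x_{d1}=x_{d2}+\omega_d$.
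- If $y_d\le\epsilon$, then $x_{d1}>0.45/\epsilon$. Indeed, $x_{d1}\ge\omega_d/(2q_d)$, and $q_d\le1.001\epsilon$ by (15).

Since $G\to0$, the right inequality in (14) gives $y_1\to0,\dots,y_d\to0$ in turn. End the run at an iterate with $G<G_0$ and $y_d\le\epsilon$.

Let $P^\circ$ be the last visited point with $G\ge G_0$ or $y_d\ge2\epsilon$. By Proposition 5, all later points have $G\le\bar G/K$. So $G\le\bar G<G_0$ at $P^\circ$, either by continuity or by the definition of a Newton step. Consequently $y_d\ge2\epsilon$ at $P^\circ$, and hence $x_{d1}\le0.3/\epsilon$ there.

Keep the part of the run from $P^\circ$ to the first later visited point with $x_{d1}\ge0.45/\epsilon$. Each of its steps starts where $y_d>\epsilon$, that is, where $\ln g_0(t)<-\epsilon$. Proposition 2 applies to each of them. Their number is therefore at least

$$
\frac{\ln(3/2)}{8\sqrt\tau}\ge\frac{a^{-(2^d-1)/2}}{80K^{3/2}}\ge N .
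$$

Q.E.D.

**Remark 2** Along the central path, (14) and (15) give $\lambda_d\to\infty$. By [12, Proposition 3], $(C_d)$ is therefore not boundedly subconsistent, and Theorem 2 does not apply to it.

## 7 Concluding remarks

The constants in Corollary 1 are very large, because the neighborhood used in [12] is very wide. The corollary is an asymptotic statement and does not contradict the computations reported there. Our bounds also concern a class of methods, and not geometric programming itself. Methods based on self-concordance [9, 14] need not keep the linear equations and $\nabla F(x)-A^Ty\ge0$ satisfied to within a multiple of the gap after every Newton step.

Our conclusions are as follows.

- *No parameter rule in the class gives a polynomial algorithm.* Changing the centering, the step lengths or the slack resets cannot overcome Theorem 1, as long as the steps satisfy Definition 1 for a fixed $K$.
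- *Arcs of fixed degree only change the exponent.* By Theorem 1, a number of steps polynomial in $\log(1/\epsilon)$ requires degree $\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))$.
- *The best exponent for runs of order one is $1/4$* under bounded subconsistency. ALG 2 attains it. We do not claim that ALG 1 does.
- *The degree of difficulty can be a barrier.* For methods that keep the dual residual proportional to the gap, the cost of fixed accuracy can be doubly exponential in it.
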